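\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\textit{Proof}: }{\hfill$\square$\par\smallskip}

\begin{document}
\title{Generalized IRLS without Convexity: Global Convergence and the Exact Recovery Range under the Null Space Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
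\maketitle

\begin{abstract}
Generalized iteratively reweighted least squares (G-IRLS) was proposed by Raj, O'Dowd, Huber, and Mhaskar for linear inverse problems with regularizers such as those induced by Compound Gaussian (CG) priors. Its convergence theorem assumes a weak null space property and a convexity condition, and we show that the latter excludes every nonlinear concave regularizer. We remove this condition by replacing the regularizer with its chord on a shrinking interval. The resulting iteration converges from any starting point at a linear rate, on any closed convex constraint set and for every CG regularizer. It also recovers vectors that basis pursuit misses. Under the null space property of order $K$ with any constant $\gamma<1$, it finds every vector with $s$ nonzero entries, of which the regularizer sees at most $L$ at any one scale, provided that $s+L<K(1+1/\gamma)$. This inequality cannot be weakened for any decoder. Our general hypothesis is weaker still, and it can hold for all supports of size $K$ with only $(1+o(1))K$ measurements.
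\end{abstract}

\section{Introduction}
Many reconstruction tasks in imaging and signal processing ask for a coefficient vector $\bc\in\RR^n$ given
\begin{equation}
\by=A\bc+\boldsymbol{\nu},
\end{equation}
where $A\in\RR^{m\times n}$ has rank $m<n$ and $\boldsymbol{\nu}$ is noise. Compressive sensing selects a solution by minimizing the $\ell_1$ norm, a method known as basis pursuit \cite{FR}. Regularizers derived from Compound Gaussian (CG) priors often do better in experiments \cite{CGLS}. To study them, Raj, O'Dowd, Huber, and Mhaskar \cite{Raj} introduced a generalized sparsity, a weak null space property, and a generalized iteratively reweighted least squares (G-IRLS) algorithm. Their main result \cite[Thm.~V.1]{Raj} is a convergence theorem for G-IRLS under a convexity condition.

The global theory of IRLS for sparse recovery is likewise a convex one. For the $\ell_1$ norm, convergence under the null space property was proved in \cite{DDFG} and sharpened in \cite{ABH}. Global linear rates were obtained in \cite{KMS} for null space constants $\gamma<1/2$ and in \cite{PKV} for $\gamma<3/4$, and were recently extended to the nuclear norm \cite{KMaS}. For $\ell_p$ with $p<1$, the rates in \cite{DDFG,PKV} are local. Other nonconvex methods are known to succeed when the nonconvexity is small \cite{ChenGu} or when basis pursuit already succeeds uniformly \cite{YinXin}.

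A second line of work exploits unequal magnitudes. Gains for a fixed signal and a Gaussian matrix are proved for reweighted $\ell_1$ in \cite{KXAH} and for a greedy method in \cite{WZY}. Fast decay relaxes the isometry and coherence conditions of greedy methods \cite{DW,HDS}; the factor of two gained in \cite{HDS} is the coherence analogue of the one found below. Matrix-dependent decay removes the spurious minima of a nonseparable Bayesian penalty \cite{WRN}. Closest to our hypothesis is the truncated null space property of Wang and Yin \cite{WY}, who left a recovery guarantee for their iteration open.

In this paper we change the smoothing in G-IRLS and improve \cite[Thm.~V.1]{Raj} in three ways.
\begin{enumerate}
\item Convexity is removed. Theorem~\ref{thm:main} gives a global linear rate and an error bound for every $\gamma<1$, every closed convex constraint set, and a class of regularizers containing all CG regularizers. This addresses the first two questions in \cite[Sec.~VII]{Raj}.
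\item The sparsity range $s<K-\frac{4+6\gamma}{1-\gamma}$ of \cite{Raj} is enlarged to
\begin{equation}\label{eq:range}
s+L<K(1+1/\gamma),
\end{equation}
where $L\le s$ is a regularizer-dependent sparsity (Corollary~\ref{cor:range}). The choice $L=s$ is always allowed, and small $L$ nearly doubles the resulting range. No decoder admits a larger range (Proposition~\ref{prop:sharp}).
\item The null space hypothesis is weakened. It can hold for all supports of size $K$ when $m=(1+o(1))K$ (Theorem~\ref{thm:gauss}), whereas the hypotheses of \cite{Raj} require $m\ge2K$ and $m\gtrsim K\log(n/K)$.
\end{enumerate}

Vectors are written in bold, $[n]=\{1,\dots,n\}$, and $S^c=[n]\setminus S$. The vector $\bv_S$ agrees with $\bv$ on $S$ and vanishes elsewhere. We write $\norm{\bv}_{(L)}$ for the sum of the $L$ largest moduli of $\bv$, padded with zeros if necessary, and $\sigma_K(\bv)=\norm{\bv}_1-\norm{\bv}_{(K)}$.

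Section~\ref{sec:back} recalls G-IRLS. Section~\ref{sec:nsp} introduces our notion of sparsity and our null space property, and Section~\ref{sec:cg} relates them to CG priors. Section~\ref{sec:alg} contains the algorithm and the main theorem. Section~\ref{sec:sharp} treats sharpness and the number of measurements, and Section~\ref{sec:disc} lists limitations and open questions.

\section{Background}\label{sec:back}
Let $G_\by=\{\bc:A\bc=\by\}$ and $R(\bc)=\sum_jR_j(|c_j|)$. In \cite{Raj}, a pair $(B,R)$ has the $(K,\gamma,\delta)$-weak null space property if
\begin{equation}\label{eq:oldnsp}
R(\bv_S)\le\gamma R(\bv_{S^c})+\delta\quad(\bv\in B-B,\ |S|\le K).
\end{equation}
The set $\Sigma_{K,R,\epsilon}$ consists of the $\bx$ with $R(\bx_{S^c})\le\epsilon$ for some $|S|\le K$, and $\sigma_{K,R,\epsilon}(\bx)$ is the infimum of $R(\bx-\bx')$ over $\bx'\in\Sigma_{K,R,\epsilon}$.

\subsection{G-IRLS and its convergence theorem}
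A step of G-IRLS minimizes $\sum_jw_ju_j^2$ over $\bu\in G_\by$, where
\begin{equation}\label{eq:oldw}
w_j=R_j(s_j)/s_j^2,\qquad s_j=(c_j^2+\epsilon^2)^{1/2},
\end{equation}
and $\bc$ is the current iterate. The $R_j$ in \cite{Raj} are continuous, increasing, and subadditive, and they admit functions $f_j$ with $f_j'(R_j(t)/t^2)=-t^2$. By this equation, the potentials $h_{j,\epsilon}$ used there satisfy
\begin{equation}\label{eq:hprime}
h_{j,\epsilon}'(t)=tR_j(s)/s^2,\qquad s=(t^2+\epsilon^2)^{1/2}.
\end{equation}

Theorem~V.1 of \cite{Raj} assumes \eqref{eq:oldnsp} for $B=G_\by$ with $\gamma<1$, and strict convexity of each $h_{j,\epsilon}$ at the limiting smoothing parameter $\epsilon>0$. It asserts convergence to some $\overline\bc\in G_\by\cap\Sigma_{K,R,\epsilon}$ with
\begin{equation}\label{eq:oldbound}
R(\bx-\overline\bc)\le2\tfrac{1+\gamma}{1-\gamma}\big(\sigma_{K,R,\epsilon}(\bx)+2\epsilon+\delta\big)
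\end{equation}
for $\bx\in G_\by$. It also bounds $\epsilon$ by a multiple of $\delta$ when $G_\by$ meets $\Sigma_{s,R,\epsilon}$ for some $s<K-\frac{4+6\gamma}{1-\gamma}$.

\begin{remark}
We use no result of \cite{Raj}. The role of $\epsilon$ in that statement needs adjusting: the algorithm there keeps $\epsilon\le n$, but if $R=\norm{\cdot}_1$ and $G_\by$ has no $K$-sparse element, then $G_{\lambda\by}\cap\Sigma_{K,R,n}$ is empty for large $\lambda$.
\end{remark}

\section{Scale sparsity and a weaker null space property}\label{sec:nsp}
We call $R$ \emph{admissible} if each $R_j$ is continuous, positive, and nondecreasing on $(0,\infty)$, $R_j(0)=0$, and $R_j(t)/t^2$ is nonincreasing. The regularizers of \cite[Thm.~V.1]{Raj} are admissible. Indeed, the equation for $f_j$ makes $R_j(t)/t^2$ injective, hence monotone, and $R_j(2t)\le2R_j(t)$ fixes the direction.

From now on $R$ is admissible. Its \emph{relative slope} at scale $\tau>0$ is $\omega_j(t,\tau)=1$ for $0\le t\le\tau$ and
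\begin{equation}
\omega_j(t,\tau)=\min\Big\{1,\frac{R_j(t)/t}{R_j(\tau)/\tau}\Big\}\qquad(t>\tau).
\end{equation}
We allow $R$ to depend on $\tau$. The main examples are a fixed regularizer and its \emph{dilation} $R_j(\cdot/\tau)$.

\begin{lemma}\label{lem:omega}
Write $\omega=\omega_j(\cdot,\tau)$. Then $\omega(t)/t$ is nonincreasing, and for $s,t\ge0$,
\[
\omega(s)\le\omega(t)\big(1+|s-t|/\tau\big),\qquad1-\omega(t)\le t/\tau.
\]
\end{lemma}
\begin{pf}
The function $\omega$ is continuous. On $[\tau,\infty)$, admissibility shows that $\omega(t)/t$ is nonincreasing and $t\omega(t)$ is nondecreasing. This proves the first claim and gives $\omega(s)\le\omega(t)\max\{s/t,t/s\}$ for $s,t\ge\tau$. Replacing $s,t$ by their maxima with $\tau$ yields the first inequality. The second follows from the case $s=0$ and $\omega\le1$.
\end{pf}

\begin{definition}
Let $L\in\mathbb N$ and $0<\eta<1$. A vector $\bx$ is \emph{$(L,R,\eta)$-scale-sparse} if for every $\tau>0$,
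\begin{equation}\label{eq:scale}
\sum_{j=1}^n\min\Big\{\frac{|x_j|}{\eta^2\tau},\ \omega_j(|x_j|,\tau)\Big\}\le(1+\eta)L.
\end{equation}
\end{definition}

The minimum equals its first term when $|x_j|\le\eta^2\tau$ and its second term otherwise. Every $L$-sparse vector is scale-sparse, for every $R$. Much larger supports are possible if $R$ is \emph{sublinear}, by which we mean that $\omega_j(t,\tau)\le D(\tau/t)^q$ for some $D,q>0$, all $j$, and all $t\ge\tau>0$. Examples are $t^p$ with $0<p<1$ and the dilation of $t/(1+t)$.

\begin{proposition}\label{prop:octave}
Let $R$ be sublinear. There are $C_1$ and $Q\ge2$, depending only on $D,q,\eta$, such that $\bx$ is $(L,R,\eta)$-scale-sparse in each of the following cases.
\begin{enumerate}
\item Every interval $(t,2t]$, $t>0$, contains at most $L/C_1$ of the numbers $|x_j|$.
\item Distinct nonzero moduli of $\bx$ differ by a factor of at least $Q$, and each occurs at most $L$ times.
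\end{enumerate}
\end{proposition}
\begin{pf}
1) Sum \eqref{eq:scale} over dyadic intervals below $\eta^2\tau$, between $\eta^2\tau$ and $\tau$, and above $\tau$. This shows that $C_1=2+\lceil\log_2\eta^{-2}\rceil+D/(1-2^{-q})$ works.

2) At most one distinct modulus lies in $(\tau Q^{-1/2},\tau Q^{1/2})$, and it contributes at most $L$. The others contribute at most
\[
L\Big(\frac{\eta^{-2}Q^{-1/2}}{1-Q^{-1}}+\frac{DQ^{-q/2}}{1-Q^{-q}}\Big),
\]
which is below $\eta L$ for large $Q$.
\end{pf}

We next separate the two roles that $K$ plays in \eqref{eq:oldnsp}.

\begin{definition}
Let $\gamma,\delta\ge0$. A set $B\subseteq\RR^n$ has the \emph{$(S,L,\gamma,\delta)$-weak null space property} (WNSP) if
\begin{equation}\label{eq:nsp}
\norm{\bv}_{(L)}\le\gamma\norm{\bv_{S^c}}_1+\delta\qquad(\bv\in B-B).
\end{equation}
It has the $(K,L,\gamma,\delta)$-WNSP if this holds for all $|S|\le K$, that is, if $\norm{\bv}_{(L)}\le\gamma\sigma_K(\bv)+\delta$ on $B-B$.
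\end{definition}

For $L=K$ this is \eqref{eq:oldnsp} with $R=\norm{\cdot}_1$, and it weakens as $L$ decreases. For $B=G_\by$ and $\delta=0$ it is a form of the truncated property of \cite{WY}.

We will use two elementary bounds. First, if $\gamma\le1$ and $L,|S|\le K$, then $\norm{\bv_S}_1\le(K/L)\norm{\bv}_{(L)}$ and $\norm{\bv}_\infty\le\norm{\bv}_{(L)}$. With $\mu=2K/L$, \eqref{eq:nsp} therefore gives
\begin{equation}\label{eq:norms}
\begin{aligned}
\norm{\bv}_1&\le\mu(\norm{\bv_{S^c}}_1+\delta),\\
\norm{\bv}_2^2&\le\mu(\norm{\bv_{S^c}}_1+\delta)^2.
\end{aligned}
\end{equation}
Second, if $\norm{\bu}_\infty\le1$ and $\norm{\bu}_1\le\lambda L$ with $\lambda\ge1$, then
\begin{equation}\label{eq:dual}
|\ip{\bu,\bv}|\le\sum_j(|v_j|-r)_++\lambda Lr\le\lambda\norm{\bv}_{(L)},
\end{equation}
where $r$ is the $L$th largest modulus of $\bv$.

The following proposition shows that the hypotheses of \cite{Raj} imply ours, and that the convexity condition is very restrictive.

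\begin{proposition}\label{prop:old}
Let the $R_j$ be subadditive, and let $(G_\by,R)$ satisfy \eqref{eq:oldnsp}. Suppose that either
\begin{enumerate}
\item all $h_{j,\epsilon}$ are convex for some $\epsilon>0$, or
\item $\delta=0$ and all slopes $R_j'(0+)$ exist in $(0,\infty)$.
\end{enumerate}
Then there are $a_j>0$ such that, in the coordinates $a_jc_j$, the set $G_\by$ has the $(K,K,\gamma,0)$-WNSP. In case 1), every concave $R_j$ is linear.
\end{proposition}
\begin{pf}
In case 1), $h'_{j,\epsilon}$ is positive and nondecreasing on $(0,\infty)$. It is bounded by \eqref{eq:hprime}, because $R_j(s)\le(1+s)R_j(1)$. It thus has a limit $a_j\in(0,\infty)$, and $R_j(s)/s\to a_j$ as $s\to\infty$. Apply \eqref{eq:oldnsp} to $\lambda\bv$ with $\bv\in\ker A$, divide by $\lambda$, and let $\lambda\to\infty$. We obtain $\sum_Sa_j|v_j|\le\gamma\sum_{S^c}a_j|v_j|$. In case 2), take $a_j=R_j'(0+)$ and let $\lambda\to0$.

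For the last claim, $h'_{j,\epsilon}\le a_j$ gives $R_j(s)-a_js\le a_js(s/t-1)$, which tends to $0$ as $t\to\infty$. If $R_j$ is concave, then $R_j(s)-a_js$ is nonnegative and concave on $[0,\infty)$, hence nondecreasing. It must therefore vanish.
\end{pf}

We close the section by trading $L$ against the size of $S$.

\begin{proposition}\label{prop:trade}
Let $B$ have the $(K,K,\gamma,\delta)$-WNSP with $0<\gamma<1$. Let $M$ be an integer with $2K\le M<K(1+1/\gamma)$, and put
\[
\gamma_M=\frac{M\gamma}{K(1+\gamma)}<1.
\]
Then $B$ has the $(M-L,L,\gamma_M,M\delta/K)$-WNSP for every integer $1\le L\le M/2$.
\end{proposition}
\begin{pf}
Let $\bv\in B-B$, and let $\phi$ be the piecewise linear interpolant of $k\mapsto\norm{\bv}_{(k)}$. It is concave with $\phi(0)=0$, and the hypothesis reads $(1+\gamma)\phi(K)\le\gamma\norm{\bv}_1+\delta$. Hence
\begin{align*}
\phi(L)+\phi(M-L)&\le2\phi(M/2)\le(M/K)\phi(K)\\
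&\le\gamma_M\norm{\bv}_1+M\delta/K.
\end{align*}
Now substitute $\norm{\bv}_1=\phi(M-L)+\sigma_{M-L}(\bv)$ and use $\gamma_M<1$.
\end{pf}

\section{CG regularizers and CG signals}\label{sec:cg}
A CG variable is a product $ZU$, where $U$ is a centered Gaussian and $Z>0$ is independent of $U$. If its density $p_C$ is finite at the origin, its regularizer is $\log(p_C(0)/p_C(t))$. Subadditivity is established in \cite{Raj} only for a subclass of these regularizers. Admissibility always holds, by a known concavity property of scale mixtures \cite{Palmer}.

\begin{proposition}
Every CG regularizer is admissible. If $Z$ is log-normal, the dilation of its regularizer is sublinear.
\end{proposition}
\begin{pf}
The mixture formula gives $p_C(t)/p_C(0)=\mathbb E\,e^{-t^2Y}$ for a positive random variable $Y$. Thus the regularizer $R_j$ is continuous and strictly increasing. By H\"older's inequality, $u\mapsto R_j(\sqrt u)$ is concave. It vanishes at $0$, so $R_j(t)/t^2$ is nonincreasing. In the log-normal case, restricting the mixture to $Z\in[t,2t]$ gives $R_j(t)=O(\log^2(2t))=O(\sqrt t)$ for $t\ge1$. The dilation is then sublinear with $q=1/2$.
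\end{pf}

A widely dispersed mixing variable also produces scale-sparse signals, through Proposition~\ref{prop:octave} and the next result.

\begin{proposition}\label{prop:cgsig}
Let $\bx$ have $K$ nonzero entries $Z_jU_j$, where the $Z_j$ are independent of each other and of $(U_j)_j$. Suppose that each $\log_2Z_j$ has density at most $1/b$, and let $0<\zeta<1$. With probability at least $1-\zeta$, every interval $(t,2t]$ contains at most
\[
r=\lceil\max\{2eK/b,\ \log_2(K/\zeta)\}\rceil
\]
of the numbers $|x_j|$.
\end{proposition}
\begin{pf}
Otherwise there is an $i$ such that $r$ other moduli lie in $[|x_i|,2|x_i|]$. Conditioning on $(U_j)_j$ and $Z_i$, a union bound shows that this has probability at most $K\binom Krb^{-r}\le K2^{-r}\le\zeta$.
\end{pf}

\section{G-IRLS with chord smoothing}\label{sec:alg}
Algorithm~\ref{alg} applies the step \eqref{eq:oldw} to the regularizer $t\,\omega_j(t,\tau)$. When the $R_j$ equal one concave function, this is, up to an irrelevant common factor, that function with its graph over $[0,\tau]$ replaced by the chord. The scale $\tau$ is halved after each stage, as in graduated nonconvexity \cite{BZ} and the continuation of \cite{CY}. The Appendix shows that the chord cannot be omitted.

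\begin{algorithm}
\caption{G-IRLS with chord smoothing}\label{alg}
\textbf{Input:} Closed convex $B$, $\bz^0\in B$, $K\in\mathbb N$, $\gamma\in[0,1)$, $\alpha>0$.\\
\textbf{Initialization:} $\eta=(1-\gamma)^2/300$, $N=\lceil2K/\alpha\rceil$, and any $\tau_0>0$ with $\eta\tau_0\ge2\norm{\bz^0}_1$.
\begin{algorithmic}
\For{$\ell=0,1,2,\dots$}
\State $\tau_\ell\gets2^{-\ell}\tau_0$, \ $\epsilon\gets\alpha\tau_\ell$, \ $\bc\gets\bz^\ell$
\For{$k=1,\dots,N$}
\State $s_j\gets(c_j^2+\epsilon^2)^{1/2}$, \ $w_j\gets\omega_j(s_j,\tau_\ell)/s_j$
\State $\bc\gets\operatorname{argmin}_{\bu\in B}\sum_jw_ju_j^2$
\EndFor
\State \textbf{if} $\norm{\bc-\bz^\ell}_1>4\eta K\tau_\ell$ \textbf{then return} $\bz^\ell$
\State $\bz^{\ell+1}\gets\bc$
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm returns $\bz^\ell$, we continue the sequence as a constant. The stopping test ensures that $(\bz^\ell)$ always converges to some $\overline\bc\in B$, with
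\begin{equation}\label{eq:cauchy}
\norm{\bz^\ell-\overline\bc}_1\le8\eta K\tau_\ell.
\end{equation}
Our task is to locate $\overline\bc$. We call $(\bx,S,L,\delta)$ a \emph{target} if
\begin{itemize}
\item $\bx\in B$, $|S|\le K$, $1\le L\le K$, and $\alpha\le\eta^2L/n$;
\item $B$ has the $(S,L,\gamma,\delta)$-WNSP;
\item $\bx_S$ is $(L,R,\eta)$-scale-sparse.
\end{itemize}

We start with two lemmas on a single stage. Fix a target and a scale $\tau$, let $\epsilon=\alpha\tau$, and put
\begin{gather*}
\xi=\norm{\bx_{S^c}}_1+\delta,\quad\beta=\tfrac{1-\gamma}2,\quad\rho=\eta L\tau,\quad\Delta=6\eta\rho,\\
T=\{j\in S:|x_j|>\eta^2\tau\},\quad E(\bc)=\norm{(\bc-\bx)_{T^c}}_1.
\end{gather*}
Then $\beta\le1/2$, $\eta=\beta^2/75$, and $\Delta\le\beta^2\rho/12$. The potential of the stage is the continuously differentiable function
\[
F(\bc)=\sum_j\int_0^{s_j}\omega_j(t,\tau)\,dt,\qquad s_j=(c_j^2+\epsilon^2)^{1/2}.
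\]
We write $g(\bc)=F(\bc)-F(\bx)$ and suppress $\tau$ in $\omega_j$.

\begin{lemma}\label{lem:land}
Suppose that $\xi\le\eta\rho$, and let $\mathcal U=\{\bc\in B:E(\bc)\le3\rho/\beta\}$. For every $\bc\in\mathcal U$,
\begin{gather}
\beta E(\bc)-\Delta\le g(\bc)\le2E(\bc)+\Delta,\label{eq:value}\\
\ip{\nabla F(\bc),\bc-\bx}\ge\beta E(\bc)-\Delta.\label{eq:slope}
\end{gather}
\end{lemma}
\begin{pf}
Applying \eqref{eq:scale} to $\bx_S$ gives
\[
\sum_{j\in T}\omega_j(|x_j|)\le(1+\eta)L,\quad\norm{\bx_{S\setminus T}}_1\le(1+\eta)\eta\rho.
\]
Since $n\epsilon\le\eta\rho$ and $\xi\le\eta\rho$, it follows that
\begin{equation}\label{eq:budget}
2\norm{\bx_{T^c}}_1+2\delta+n\epsilon\le\Delta.
\end{equation}

Split $F=H+P$, where $H(\bc)=\sum_{j\notin T}s_j$ is convex. The point is that $\nabla P$ has $\ell_1$ norm close to $L$ or smaller, however large $T$ is. We have $|\partial_jP|\le\omega_j(s_j)$ for $j\in T$ and $|\partial_jP|\le1-\omega_j(s_j)$ for $j\notin T$. In particular $\norm{\nabla P}_\infty\le1$.

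Let $\bc\in\mathcal U$, $\bv=\bc-\bx$, and $E=E(\bc)$. As $T\subseteq S$, \eqref{eq:nsp} gives $\norm{\bv}_{(L)}\le\gamma E+\delta$. Also $|s_j-|x_j||\le|v_j|+\epsilon$. By Lemma~\ref{lem:omega} and \eqref{eq:dual},
\begin{align*}
\sum_{j\in T}\omega_j(s_j)&\le\sum_{j\in T}\omega_j(|x_j|)\Big(1+\frac{|v_j|+\epsilon}\tau\Big)\\
&\le(1+\eta)L+\frac{2(E+\delta)+|T|\epsilon}\tau,\\
\sum_{j\notin T}(1-\omega_j(s_j))&\le\frac{E+\norm{\bx_{T^c}}_1+|T^c|\epsilon}\tau.
\end{align*}
Adding these and using \eqref{eq:budget}, we find on all of $\mathcal U$ that
\[
\norm{\nabla P}_1\le(1+\eta)L+\frac{9\rho/\beta+\Delta}\tau\le\Big(1+\frac{10\eta}\beta\Big)L,
\]
which is at most $(1+\beta)L$. Hence \eqref{eq:dual} gives, for every $\bc'\in\mathcal U$,
\[
|\ip{\nabla P(\bc'),\bv}|\le(1+\beta)(\gamma E+\delta)\le(1-\beta)E+2\delta.
\]
The set $\mathcal U$ is convex and contains $\bx$, so $|P(\bc)-P(\bx)|$ obeys the same bound. Finally, the triangle inequality gives
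\[
|H(\bc)-H(\bx)-E|\le2\norm{\bx_{T^c}}_1+n\epsilon,
\]
and convexity gives $\ip{\nabla H(\bc),\bv}\ge H(\bc)-H(\bx)$. Together with \eqref{eq:budget}, these bounds prove \eqref{eq:value} and \eqref{eq:slope}.
\end{pf}

The next proof uses two known devices: majorization keeps the iterates in one component of a sublevel set \cite{JF}, and progress can be measured on the segment leading to the true solution \cite{KMS}.

\begin{lemma}\label{lem:stage}
Suppose that $\xi\le\eta\rho$. If a stage at scale $\tau$ starts at a point of $B$ with $E\le\rho$, then its iterates stay in $\mathcal U$, and the last one has $E\le\rho/2$.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:omega}, each summand of $F$ is a concave function of $c_j^2$, with derivative $w_j/2$. Therefore
\begin{equation}\label{eq:major}
F(\bu)\le F(\bc)+\tfrac12\sum_jw_j(u_j^2-c_j^2)\qquad(\bu\in\RR^n).
\end{equation}
The right side is convex in $\bu$, and the next iterate $\bc^+$ minimizes it over $B$. Thus $g\le g(\bc)$ on the whole segment $[\bc,\bc^+]$.

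By \eqref{eq:value}, $g\le2\rho+\Delta$ at the start, and hence along the polygonal path through the iterates. If this path left $\mathcal U$, it would contain a point with $E=3\rho/\beta$. There \eqref{eq:value} would give $g\ge3\rho-\Delta>2\rho+\Delta$. So the path stays in $\mathcal U$.

Consider an iterate $\bc$ with $g(\bc)>\beta\rho/2-\Delta$. Write $\bv=\bc-\bx$ and $E=E(\bc)$. The upper bound in \eqref{eq:value} gives $E>\beta\rho/6$, and so $\Delta\le\beta E/2$. Since $\delta\le\Delta/6$, \eqref{eq:slope} and \eqref{eq:norms} yield
\[
\ip{\nabla F(\bc),\bv}\ge\beta E/2,\qquad\norm{\bv}_2^2\le2\mu E^2.
\]
Let $t=\beta\epsilon/(4\mu E)$. Then $t\le1$, because $n\epsilon\le\Delta\le E$ and $\mu\ge1/n$. So $\bc-t\bv\in B$, and we may compare $\bc^+$ with this point in \eqref{eq:major}. Using $\partial_jF(\bc)=w_jc_j$ and $w_j\le1/\epsilon$, we get
\[
g(\bc^+)\le g(\bc)-\frac{t\beta E}2+\frac{t^2\mu E^2}\epsilon=g(\bc)-\frac{\beta^2\epsilon}{16\mu}.
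\]
As $N\ge\mu L/\alpha$, a run of $N$ such steps would lower $g$ by at least $75\rho/16$ and make it negative. Since $g$ never increases, the last iterate satisfies $g\le\beta\rho/2-\Delta$ in any case. The lower bound in \eqref{eq:value} now gives $E\le\rho/2$.
\end{pf}

\begin{theorem}\label{thm:main}
Let $R$ be admissible, $B$ closed and convex, and $0\le\gamma<1$. From any $\bz^0\in B$, Algorithm~\ref{alg} converges at the rate \eqref{eq:cauchy} to a point $\overline\bc\in B$, and the following hold for every target $(\bx,S,L,\delta)$.
\begin{enumerate}
\item The limit satisfies
\begin{equation}\label{eq:main}
\norm{\overline\bc-\bx}_1\le\frac{11K}{\eta L}\big(\norm{\bx_{S^c}}_1+\delta\big).
\end{equation}
\item If $\bx_{S^c}=\mathbf 0$ and $\delta=0$, then $\overline\bc=\bx$, and $\norm{\bz^\ell-\bx}_1\le2\eta K\tau_0\,2^{-\ell}$ for all $\ell$.
\end{enumerate}
\end{theorem}
\begin{pf}
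Let $\rho_\ell,T_\ell,E_\ell$ correspond to $\tau_\ell$. The sets $T_\ell$ increase, so $E_{\ell+1}\le E_\ell$. Let $\ell_*$ be the first index with $\eta\rho_\ell<\xi$, with $\ell_*=\infty$ if $\xi=0$.

We claim that every stage $\ell<\ell_*$ starts with $E_\ell(\bz^\ell)\le\rho_\ell$ and does not trigger the stopping test. If $\ell_*>0$, then \eqref{eq:budget} gives
\[
E_0(\bz^0)\le\norm{\bz^0}_1+\norm{\bx_{T_0^c}}_1\le\rho_0/2+3\eta\rho_0\le\rho_0.
\]
Suppose that $\ell<\ell_*$ and $E_\ell(\bz^\ell)\le\rho_\ell$. By Lemma~\ref{lem:stage}, the stage ends at a point $\bc$ with $E_{\ell+1}(\bc)\le E_\ell(\bc)\le\rho_{\ell+1}$. Applying \eqref{eq:norms} to $\bc-\bx$ and $\bz^\ell-\bx$, we obtain
\[
\norm{\bc-\bz^\ell}_1\le\mu\big(\tfrac32\rho_\ell+2\delta\big)\le2\mu\rho_\ell=4\eta K\tau_\ell.
\]
Thus $\bz^{\ell+1}=\bc$, and the claim follows by induction.

If $\xi=0$, the claim and \eqref{eq:norms} give $\norm{\bz^\ell-\bx}_1\le\mu\rho_\ell=2\eta K\tau_\ell$ for all $\ell$. This proves part 2), and part 1) in this case.

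Now let $\xi>0$. We have $\norm{(\bz^{\ell_*}-\bx)_{S^c}}_1\le\xi/\eta$. Indeed, for $\ell_*\ge1$ the left side is at most $\rho_{\ell_*}<\xi/\eta$, and for $\ell_*=0$ it is at most $\rho_0/2+\xi\le\xi/\eta$. By \eqref{eq:norms} and \eqref{eq:cauchy},
\[
\norm{\overline\bc-\bx}_1\le\frac{2K}L\Big(\frac\xi\eta+\delta\Big)+\frac{8K}L\rho_{\ell_*}\le\frac{11K}{\eta L}\xi.
\]
\end{pf}

\begin{remark}
With $\alpha=\eta^2L/n$, a stage consists of $O((1-\gamma)^{-4}nK/L)$ least squares problems. The proof only needs $N\ge\mu L/\alpha$ for some $\mu\ge1/n$ satisfying the second line of \eqref{eq:norms}. For $B=G_\by$, $L=K$, and $\delta=0$, one may take $\mu=4\gamma_1$, where $\gamma_1$ is the maximum of $\norm{\bv}_\infty/\norm{\bv}_1$ on $\ker A\setminus\{\mathbf 0\}$. The count $O(\gamma_1n)$ per halving that \cite{KMS} obtains for $\ell_1$ thus extends to every admissible $R$ and every fixed $\gamma<1$.
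\end{remark}

\begin{remark}
For noisy data take $B=\{\bc:\norm{A\bc-\by}_2\le\nu\}$, and let $A^\dagger$ be the pseudoinverse. If $G_\by$ has the $(S,L,\gamma,0)$-WNSP, then $B$ has the $(S,L,\gamma,\delta)$-WNSP with $\delta=4\sqrt n\,\norm{A^\dagger}\nu$. To see this, apply \eqref{eq:nsp} to $\bv-A^\dagger A\bv$.
\end{remark}

We now specialize to $L=K$ in the hypothesis on $B$. By Proposition~\ref{prop:old}, this covers, after a rescaling of the coordinates, every instance allowed by \cite[Thm.~V.1]{Raj}. It also covers \eqref{eq:oldnsp} with $\delta=0$ and no convexity whenever the slopes $R_j'(0+)$ are finite and positive.

\begin{corollary}\label{cor:range}
Let $B$ have the $(K,K,\gamma,\delta)$-WNSP with $0<\gamma<1$, and let $M$ be an integer with $2K\le M<K(1+1/\gamma)$. Run Algorithm~\ref{alg} with $(M,\gamma_M)$ in place of $(K,\gamma)$ and with $\alpha=\eta^2/n$. Then
\[
\norm{\overline\bc-\bx}_1\le\frac{11M}{\eta L}\Big(\norm{\bx_{S^c}}_1+\frac{M\delta}K\Big)
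\]
whenever $\bx\in B$, $L\le M/2$, $|S|+L\le M$, and $\bx_S$ is $(L,R,\eta)$-scale-sparse.
\end{corollary}
\begin{pf}
By Proposition~\ref{prop:trade}, $(\bx,S,L,M\delta/K)$ is a target.
\end{pf}

Taking $\delta=0$ and $M$ maximal gives exact recovery throughout the range \eqref{eq:range}. The algorithm needs to know neither $s$ nor $L$.

We can also measure the error in $R$, as in \eqref{eq:oldbound}, with no smoothing term.

\begin{corollary}\label{cor:R}
Let $G_\by$ have the $(K,K,\gamma,0)$-WNSP with $0<\gamma<1$, and let all $R_j$ equal one subadditive function $R_1$. Put $K'=\lfloor(5-\gamma)K/4\rfloor$. Run Algorithm~\ref{alg} on $G_\by$ with $(K',\gamma_{2K'})$ and $\alpha=\eta^2K'/n$, and let $\widehat\bc$ keep the $K$ entries of $\overline\bc$ of largest modulus. Then, with an absolute constant $C$,
\[
R(\bx-\widehat\bc)\le C(1-\gamma)^{-3}\sigma_{K,R,0}(\bx)\qquad(\bx\in G_\by).
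\]
\end{corollary}
\begin{pf}
A direct computation gives $1-\gamma_{2K'}\ge(1-\gamma)/4$. Let $\bv=\overline\bc-\bx$ and $t=\sigma_{K'}(\bx)/K$. Proposition~\ref{prop:trade} and Theorem~\ref{thm:main}, with $L=K'$, give $\norm{\bv}_1\le11Kt/\eta$. If $t=0$, then $\overline\bc=\bx$ and the claim is clear, so assume $t>0$.

Let $I$ and $J$ index the $K$ largest moduli of $\bx$ and $\overline\bc$, so that $R(\bx_{I^c})=\sigma_{K,R,0}(\bx)$. Pair each $i\in I\setminus J$ with a different $j\in J\setminus I$. Then $|x_i|\le|x_j|+|v_i|+|v_j|$. Subadditivity and monotonicity give $R_1(u)\le(1+u/u')R_1(u')$ for $u,u'>0$, and hence
\begin{align*}
R(\bx-\widehat\bc)&\le R(\bx_{I^c})+2R(\bv_{I\cup J})\\
&\le R(\bx_{I^c})+2(2+11/\eta)KR_1(t).
\end{align*}
It remains to show that $R(\bx_{I^c})\ge(1-\gamma)KR_1(t)/4$. If the $(K'+1)$th largest modulus of $\bx$ is at least $t$, this follows from $K'+1-K\ge(1-\gamma)K/4$. Otherwise every modulus $u$ counted in $\sigma_{K'}(\bx)$ is less than $t$, so $R_1(u)\ge uR_1(t)/(2t)$. Summing gives $R(\bx_{I^c})\ge KR_1(t)/2$.
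\end{pf}

For comparison with \eqref{eq:oldbound}, subadditivity gives $\sigma_{K,R,0}\le\sigma_{K,R,\epsilon}+\epsilon$ for every $\epsilon\ge0$.

\section{Sharpness and number of measurements}\label{sec:sharp}

\subsection{The recovery range}
For every $K$ and $\gamma$, the bound on $M$ in Corollary~\ref{cor:range} is the best possible.

\begin{proposition}\label{prop:sharp}
Let $R$ be sublinear and $0<\gamma,\eta<1$. Let $M\ge K(1+1/\gamma)$ and $1\le L\le M/2$ be integers. There are $A$ and $\by$ such that $G_\by$ has the $(K,K,\gamma,0)$-WNSP and contains two distinct $(L,R,\eta)$-scale-sparse vectors, each with $M-L$ nonzero entries.
\end{proposition}
\begin{pf}
Let $n=M$, and let $\ker A$ be spanned by the all-ones vector $\mathbf 1$. The WNSP holds because $K\le\gamma(M-K)$. With $Q$ as in Proposition~\ref{prop:octave}, let $\bx$ have $L$ entries equal to $1$, $L$ entries equal to $0$, and remaining entries $Q^2,Q^4,\dots$. Put $\by=A\bx$. Both $\bx$ and $\bx-\mathbf 1$ lie in $G_\by$, have $M-L$ nonzero entries, and satisfy part 2) of that proposition.
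\end{pf}

\begin{remark}
The gain over basis pursuit occurs matrix by matrix. Let $K$ be the largest integer for which basis pursuit with $A$ recovers all $K$-sparse vectors, and suppose $K\ge2$. By \cite[Thm.~4.5]{FR} and compactness, the $(K,K,\gamma,0)$-WNSP holds for some $\gamma<1$. For sublinear $R$, Corollary~\ref{cor:range} with $M=2K$ recovers all $K$-sparse vectors, and also all $(2K-1)$-sparse vectors whose nonzero moduli are pairwise separated by the factor $Q$. Basis pursuit misses some of the latter, since it fails on a $(K+1)$-sparse vector and its success depends only on the sign pattern.
\end{remark}

\subsection{Gaussian matrices}
For $L\ll K$, the hypothesis of Theorem~\ref{thm:main} needs far fewer rows than the usual null space property, even when it is imposed on all supports at once.

\begin{theorem}\label{thm:gauss}
Let $1\le L\le K\le n$ and $m<n$. Put $\lambda=\log(en/K)$ and $\Lambda=K/(L\lambda)$. There is an absolute constant $C$ with the following properties.
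\begin{enumerate}
\item Let $A$ have independent standard Gaussian entries. If $\Lambda\ge C$ and
\[
m\ge K+CK\lambda/\log\Lambda,
\]
then with probability at least $1-2e^{-K\lambda}$, every $G_\by$ has the $(K,L,1/2,0)$-WNSP.
\item Let $A$ be any matrix for which $G_\by$ has the $(K,L,\gamma,0)$-WNSP, with $\gamma<1$ and $K\ge2$. Then, with $k=\lfloor K/2\rfloor$,
\[
m\ge\max\Big\{K,\ \frac{k\log(n/4k)}{2\log(7K/L)}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{pf}
1) Put $d=m-K$ and $r=\min\{K,\lfloor d/2\rfloor\}$. For large $C$ we have $d\ge8$, $r\ge K/\log\Lambda$, and $m/d\le2\log\Lambda$.

An $m\times k$ standard Gaussian matrix $G$ with $m-k\ge4$ satisfies
\begin{gather*}
\mathbb P\{\norm G\ge\sqrt m+\sqrt k+t\}\le e^{-t^2/2},\\
\mathbb P\Big\{\norm{G^\dagger}\ge\frac{eu\sqrt m}{m-k+1}\Big\}\le u^{-(m-k+1)}
\end{gather*}
for $t\ge0$ and $u\ge1$; see \cite[Thm.~9.26]{FR} and \cite[Prop.~10.4]{HMT}. Apply these with $t=\sqrt{6K\lambda}$ and $u=\Lambda^{1/4}$ to every set of $K+r$ columns of $A$. There are at most $e^{2K\lambda}$ such sets, and each failure probability is at most $e^{-3K\lambda}$ if $C\ge24$. So, with the stated probability, the singular values of all these submatrices lie between
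\[
a=\frac d{2e\Lambda^{1/4}\sqrt m}\quad\text{and}\quad b=5\sqrt{m\lambda}.
\]

We conclude with the usual block decomposition \cite[Ch.~6]{FR}. Given $\bv\in\ker A$, let $I_0$ index its $K$ largest moduli, and let $I_1,I_2,\dots$ index the following ones in blocks of $r$. Then
\[
a\norm{\bv_{I_0\cup I_1}}_2\le b\sum_{i\ge2}\norm{\bv_{I_i}}_2\le b\,\sigma_K(\bv)/\sqrt r.
\]
Since $\norm{\bv}_{(L)}\le\sqrt L\norm{\bv_{I_0}}_2$, we obtain
\[
\norm{\bv}_{(L)}\le20e\,\Lambda^{-1/4}(\log\Lambda)^{3/2}\sigma_K(\bv).
\]
The factor is at most $1/2$ for large $C$.

2) The kernel contains no nonzero $K$-sparse vector, so $m\ge K$. For the other bound we adapt the packing argument of \cite[Thm.~10.11]{FR}. If $\bu$ is $K$-sparse and $\bv\in\ker A$, then \eqref{eq:norms} gives $\norm{\bv}_1\le(2K/L)\norm{\bu-\bv}_1$. Hence $\norm{\bu}_1\le(3K/L)\norm{\bu-\bv}_1$.

By \cite[Lemma~10.12]{FR}, there are at least $(n/4k)^{k/2}$ subsets of $[n]$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Their indicator vectors, divided by $k$, have unit $\ell_1$ norm and mutual distances above $1$. Their images in the unit ball of the $m$-dimensional quotient $\ell_1^n/\ker A$ are therefore $L/(3K)$-separated. Comparing volumes gives $(n/4k)^{k/2}\le(1+6K/L)^m$.
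\end{pf}

The two bounds agree up to a constant factor when $n\ge4K$ and $K/L\ge\max\{C^2,\lambda^2\}$. Suppose, for example, that $L\le K^{1-c}$ for a fixed $c>0$ and that $K\to\infty$. If $n$ is polynomial in $K$, then one matrix with $O(K)$ rows lets Algorithm~\ref{alg} recover \emph{all} $K$-sparse vectors that are $(L,R,\eta)$-scale-sparse. If $n=K^{1+o(1)}$, then $(1+o(1))K$ rows suffice. For sublinear $R$, Propositions~\ref{prop:octave} and~\ref{prop:cgsig} place CG signals in this class with $L=O(K/b+\log(K/\zeta))$, even if their support is chosen after seeing $A$.

In contrast, Proposition~\ref{prop:old} and part 2) with $L=K$ show that the hypotheses of \cite{Raj} need $m\gtrsim K\log(n/K)$. Moreover, if $m<2K$, then $\ker A$ contains a nonzero $2K$-sparse vector. In that case \eqref{eq:oldnsp} with $\gamma<1$ and $\delta=0$ fails for every admissible regularizer.

\section{Discussion}\label{sec:disc}
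With chord smoothing, G-IRLS converges globally without any convexity, and a sublinear regularizer provably enlarges the set of vectors recovered under the null space property. The enlargement \eqref{eq:range} is the largest possible.

These results have limits. They concern a modified iteration, and the Appendix shows why some change is needed. The constants are large and have not been optimized. Corollary~\ref{cor:R} applies to a thresholded output and to identical $R_j$. The following questions are not settled here.
\begin{enumerate}
\item What can be proved from \eqref{eq:oldnsp} alone outside the two cases of Proposition~\ref{prop:old}, for instance for $R_j(t)=t^p$?
\item Is the factor $K/L$ in \eqref{eq:main} necessary?
\item Does Theorem~\ref{thm:main} extend to correlated CG priors, whose regularizers are not separable?
\end{enumerate}

\appendix

Without the chord, gradual smoothing can fail on a $1$-sparse vector, however strong the null space property is.

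\begin{proposition}
Let $R_j(t)=t^p$ with $0<p<1$, and let $K\ge1$ and $\gamma>0$. There is a matrix $A$ such that, for $\by=A\mathbf e_1$, both $(G_\by,R)$ and $(G_\by,\norm{\cdot}_1)$ satisfy \eqref{eq:oldnsp} with $\delta=0$, and the following holds. Start the iteration \eqref{eq:oldw} at the least squares solution, with any smoothing parameters satisfying $\epsilon_0\ge1$ and $\epsilon_{k+1}\ge\epsilon_k/2$. Then $c_1^k\le1/2$ for all $k$.
\end{proposition}
\begin{pf}
Put $C_p=2+4/(1-2^{p-1})$ and $a=1/(4C_p)$. Let $\ker A$ be spanned by the vector $\bv$ with $v_1=1$, followed by $2^i$ copies of $a2^{-i}$ for $i=1,\dots,J$. Its entries are at most $1$ and sum to $1+aJ$, so both null space properties hold for large $J$. Also $\sum_{j\ge2}v_j^2\le a^2$.

Write $\bc^k=\mathbf e_1-t_k\bv$. We show by induction that $0\le1-t_k\le\min\{\epsilon_k,1/2\}$. A weighted least squares step gives $1-t=W/(w_1+W)$, where $W=\sum_{j\ge2}w_jv_j^2$. Equal weights give $0\le1-t_0\le a^2$.

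Assume the claim for $k$, and divide the weights by $\epsilon_k^{p-2}$. Then $w_1\ge1/2$, and $w_j\le\min\{1,4(\epsilon_k/v_j)^{2-p}\}$ for $j\ge2$. Thus $0\le1-t_{k+1}\le2W\le2a^2\le1/2$. With $r_i=a2^{-i}/\epsilon_k$, we also have
\[
2W\le2a\epsilon_k\sum_{i=1}^J\min\{r_i,4r_i^{p-1}\}\le2aC_p\epsilon_k=\frac{\epsilon_k}2.
\]
This is at most $\epsilon_{k+1}$, which completes the induction.
\end{pf}

\end{document}
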